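# Strong edges without large cliques in Gaussian Markov random fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gaussian Markov random field can have arbitrarily large degree $d$ while all of its non-zero partial correlations have magnitude at least a constant $\lambda$. The standard example is a clique, and it underlies the bound $n=\Omega(d^{1-\epsilon}\log(p/d))$ of Wang, Wainwright and Ramchandran for graphical model selection. This paper asks whether large cliques are needed, either for such models to exist or for them to be hard to learn. Our first result constructs, for every $\epsilon>0$, models on $d+1$ vertices with edge strength $\lambda(\epsilon)>0$, minimum degree at least $0.99d$, and no clique larger than $d^\epsilon$. For constant $\lambda$, cliques of some polynomial size are unavoidable. Our second result shows that $d^{1-\epsilon}\log(p/d)$ samples remain necessary when the graph is known to have no clique larger than $d^\epsilon$. The construction combines the Frankl–Wilson theorem with a system of five equations that counts the zeros of a function on a modular curve.**

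## I. Introduction

The difficulty of recovering a Gaussian graphical model on $p$ vertices is commonly measured by its maximum degree $d$ and its minimum edge strength $\lambda$. Wang, Wainwright and Ramchandran [1] derived necessary conditions on the sample size in these parameters. Misra et al. [2] and Kelner et al. [3] showed that $O(d\lambda^{-2}\log p)$ samples suffice. The two parameters interact through positive definiteness. For instance, a star or an attractive model [3] must have $d\le\lambda^{-2}$, whereas a clique permits constant $\lambda$ at every degree. All the ensembles in [1], and the Gaussian ensembles in [4], are disjoint unions of cliques.

Spectral graph theory suggests that large cliques may be unavoidable. If the inverse covariance matrix is $I+\lambda A$ for an adjacency matrix $A$, then the least eigenvalue of $A$ exceeds $-1/\lambda$. This forces a clique of size proportional to the average degree ([5], [6, Thm. 2.4]). Jin et al. [7] obtain cliques of size $d^{1-O(\gamma)}$ even when the least eigenvalue is only bounded by $d^\gamma$ in magnitude, and Cao et al. [8] develop a structure theory for signed graphs. In the other direction, the constructions of Frankl and Wilson [9] and Alon and Szegedy [10] give dense Gram matrices with small cliques, but their smallest non-zero entries tend to zero as the size grows.

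This paper shows that with unequal edge weights, constant edge strength is compatible with clique number $d^\epsilon$ for any $\epsilon>0$. We know of no earlier construction achieving $d^{1-c}$ for any fixed $c>0$. Our inverse covariance matrices also differ from the identity by a matrix of rank at most $d^\epsilon$. The models are therefore close to independence in Kullback–Leibler (KL) divergence, and nearly as hard to learn as cliques.

Section II formulates the problem, and Section III states the results and their consequences. Section IV gives the proofs. Section V discusses what remains open.

## II. Background and problem formulation

### A. Classes of graphical models

A positive definite matrix $\Theta$ defines the model $N(0,\Theta^{-1})$. The graph of a symmetric matrix joins $i\ne j$ when the $(i,j)$ entry is non-zero. As in [1], the edge strength is

$$\lambda^*(\Theta):=\min_{i\ne j:\ \Theta_{ij}\ne0}\frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}},$$

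and $\mathcal G_{p,d}(\lambda)$ is the class of models on $p$ vertices with degree at most $d$ and $\lambda^*\ge\lambda$. We write $\mathcal G_{p,d}(\lambda;\omega)$ for the subclass with clique number at most $\omega$.

Let $\omega^*(d,\lambda)$ be the smallest clique number of any model that has $\lambda^*\ge\lambda$ and a vertex of degree at least $d$.

### B. Decoders and error metric

A decoder maps $n$ i.i.d. samples to a graph. Its maximal error probability over a class is the supremum, over models in the class, of the probability that it outputs the wrong graph.

## III. Main results and consequences

### A. Clique number

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every prime $r$, every integer $t\ge1$ and all $d\ge d_0(r,t)$, there is a positive semidefinite matrix $\Psi$ of order $d+1$ such that:*

*(a) every entry is either zero or in $[(c/r^2)^t,1]$;*

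*(b) its graph has minimum degree at least $0.99d$ and clique number at most $d^{C/t}$;*

*(c) its rank is at most $d^{C/r}$.*

The model $\Theta=I+\Psi$ has the same graph as $\Psi$, and $\lambda^*(\Theta)\ge\frac12(c/r^2)^t$ independently of $d$. Together with a standard Ramsey argument, this gives the following bounds.

**Corollary 1.** *There is an absolute constant $C'$ such that, for every $\lambda\in(0,\frac12]$ and all sufficiently large $d$,*

$$d^{\lambda^2}\ \le\ \omega^*(d,\lambda)\ \le\ d^{C'/\log(1/\lambda)}.$$

Thus strong edges force cliques of polynomial size, with an exponent that tends to zero with $\lambda$. By contrast, for dense graphs with equal weights the exponent is one for every $\lambda$ [6].

### B. Graphical model selection

**Theorem 2.** *For every $\epsilon>0$ there are $\lambda>0$ and $d_0$ such that, for $d\ge d_0$ and $p\ge2d+1$, any decoder with maximal error probability at most $1/2$ over $\mathcal G_{p,d}(\lambda;d^\epsilon)$ requires*

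$$n\ \ge\ d^{1-\epsilon}\log(p/d).$$

This scaling was obtained in [1] by hiding a clique of size $d$. Within the class of Theorem 2, the hidden-clique bound is only $O(d^\epsilon\log p)$.

## IV. Proofs

We start from a Frankl–Wilson matrix indexed by binary words of length $m$. An entry vanishes when two words agree in exactly $w$ positions. This matrix has small cliques, but it has non-zero entries as small as $1/m$.

To remove them, we attach auxiliary data to each word. We keep a zero only when the difference of the data *certifies* that there are exactly $w$ agreements. An invalid certificate fails a constant fraction of local tests, which lets us bound all other entries away from zero. Valid certificates can be multiplied by a large space of functions, which keeps the cliques small.

Several ingredients are borrowed. Testing a certificate at a random point of a curve follows Rubinstein [11] and the fully linear proofs of [12]. Such proofs were recently used to exclude large monochromatic rectangles in communication complexity [13]. Expressing integrality by quadratic forms goes back to J. Robinson and, for function fields, Rumely [14]. The descent in Lemma 1 is that of Cassels [15], and the final sampling step follows [10].

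### A. Standard tools

**Frankl–Wilson bound [9].** Let $r$ be prime. If a family of $k$-subsets of an $a$-set has $|Y\cap Y'|\not\equiv k\pmod r$ for all distinct members, then it has at most $\sum_{i<r}\binom ai$ members.

**Modular curves [16], [17].** Let $13\le\ell<N$ be primes, and put $q=\ell^2$, $\Gamma=\mathrm{PSL}_2(\mathbb F_N)$ and $m=|\Gamma|=N(N^2-1)/2$. There is a function field $K$, with full constant field $\mathbb F_q$ and genus $g\le m$, on which $\Gamma$ acts over $\mathbb F_q$ with at least $\lfloor\ell/12\rfloor$ free orbits of rational places.

Here $K$ is the Galois closure of $X_0(N)\to X(1)$. It is a form of $X(N)$, of genus $1+m(N-6)/(12N)$. The orbits are the fibers over the supersingular invariants $j\ne0,1728$. These split completely because Frobenius acts on the corresponding $N$-torsion as a scalar.

**Expansion (Selberg; see [18, §4.4]).** Let $\sigma_1,\sigma_2\in\Gamma$ be the two elementary unipotent matrices. In their Cayley graph, every vertex set $Y$ has at least $c_0\min(|Y|,m-|Y|)$ boundary edges, where $c_0>0$ is absolute.

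**Function fields.** Besides Riemann–Roch for divisors and vector bundles, we use three facts.

1. The norm from $K\mathbb F_{q^2}$ to $K$ is surjective on divisor classes of degree zero. This is a consequence of Lang's theorem [19].
2. A non-degenerate quadratic form over $K$ is isotropic if it is isotropic over every completion $K_P$. For a non-square $\nu\in\mathbb F_q$ and $\beta\in K^*$, the form
$$T(y):=\nu y_1^2+\beta y_2^2-\nu\beta y_3^2$$
is anisotropic over $K_P$ exactly when $v_P(\beta)\deg P$ is odd [20, §§63, 66].
3. The field $K$ has a place of every degree $e\ge4g+3$ [21, Cor. 5.2.10].

We write $L(D)$ for the Riemann–Roch space of a divisor $D$, and $h(f)$ for the degree of the pole divisor of $f$, with $h(0)=0$. The height $h$ is subadditive under sums and products, and invariant under inversion and under $\Gamma$. Throughout, $m$ is sufficiently large. **The constants $C_1,C_2$ and those in $O(\cdot)$ below depend on neither $\ell$ nor $N$.**

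### B. A certificate for the number of zeros

Choose a prime $r_0\in[0.3m,m/3]$ and put $w:=m-2r_0$. Fix two free orbits $H,H'$ of rational places, also viewed as divisors of degree $m$. Fix a place $\infty\in H'$ and a non-square $\nu\in\mathbb F_q$.

If $\deg D\ge3m$, Riemann–Roch gives $\dim L(D)/L(D-H)=m$. Hence leading coefficients at the places of $H$ can be prescribed freely, with two consequences.

- There is a linear map $s\mapsto A_s$ from $\mathbb F_q^H$ to $L(3H')$ with $A_s(P)=s_P$ for all $P\in H$.
- For any $\varphi:H\to\mathbb Z$ with $|\varphi|=O(1)$, some $x\in K^*$ of height $O(m)$ has $v_P(x)=\varphi(P)$ on $H$. Take $D=(3+\max|\varphi|)H'-\sum_P\varphi(P)P$.

Use the second statement to choose $\pi$ with valuation one throughout $H$. Likewise choose $\gamma$ with valuation one on a fixed $w$-subset $H_0\subset H$ and zero on $H\setminus H_0$. Both have poles only in $H'$.

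By fact 1 and Riemann–Roch over $K\mathbb F_{q^2}$, there are an effective divisor $E$ of degree $g$ on that field and a function $\beta\in K^*$ such that

$$\operatorname{div}\beta=H-m\infty-\operatorname{Norm}(E-g\infty).$$

Places of odd degree are inert in $K\mathbb F_{q^2}$, so a norm has even coefficients there. Since $m$ is even, $v_P(\beta)\deg P$ is odd exactly for $P\in H$. With this $\beta$, the form $T$ is therefore anisotropic exactly at the places of $H$. Also $h(\beta)\le m+2g\le3m$.

*1) Excluding poles:* A single equation detects whether a function has a pole in $H$.

**Lemma 1.** *For $f\in K$, the equation $T(y)=\nu+\pi^2f^4$ has a solution $y\in K^3$ if and only if $f$ has no pole in $H$. In that case it has a solution with all $h(y_i)=O(m+h(f))$.*

*Proof.* Put $\mu=\nu+\pi^2f^4$. If $f$ has a pole at $P\in H$, then $v_P(\pi^2f^4)<0$, so Hensel's lemma gives $\mu=y_0^2\ne0$ in $K_P$. A solution would satisfy

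$$y_0^2-\nu y_1^2=\beta(y_2^2-\nu y_3^2).$$

The left side is non-zero with even valuation. The right side is zero or has odd valuation, a contradiction.

Now suppose that $f$ has no pole in $H$, and consider $Q:=T(y_1,y_2,y_3)-\mu y_0^2$. At $P\in H$, the element $\mu/\nu$ is congruent to one and hence a square, so $Q$ is isotropic. At all other places $T$ is isotropic. By fact 2, $Q$ has a non-trivial zero over $K$. Every such zero has $y_0\ne0$, because $T$ is anisotropic over $K$.

It remains to find a small zero. For a non-zero vector $y$, let $v_P(y)=\min_iv_P(y_i)$ and $\operatorname{ht}(y)=-\sum_Pv_P(y)\deg P$. This height is a non-negative integer and is invariant under scaling. Applied to the coefficients of $Q$, it gives $\operatorname{ht}(Q)=O(m+h(f))$.

Choose a non-trivial zero $y$ of least height $\eta$. It spans a line subbundle of $\mathcal O^4$ of degree $-\eta$, whose quotient has rank three and degree $\eta$. Put $j=\lceil\eta/3\rceil-g$. The quotient twisted by $-j\infty$ has Euler characteristic $\eta-3j+3(1-g)>0$. Thus the quotient has a line subbundle of degree at least $j$. Its preimage is a plane, spanned over $K$ by $y$ and some $z$, with

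$$\operatorname{ht}(y\wedge z)\le\eta-j\le\tfrac23\eta+g.$$

Let $Q(y,z)$ be the associated bilinear form, and put $y^*=Q(z)y-2Q(y,z)z$. Then $Q(y^*)=0$. Also $y^*\ne0$, since otherwise $Q$ would vanish on the whole plane, which meets $\{y_0=0\}$ non-trivially.

Neither $y^*$ nor $y\wedge z$ changes when a multiple of $y$ is added to $z$. At a given place $P$, we may therefore assume that $z$ vanishes in a coordinate where $y$ has least valuation. Then $v_P(y\wedge z)=v_P(y)+v_P(z)$, and so

$$v_P(y^*)\ge v_P(Q)+2v_P(y\wedge z)-v_P(y).$$

Summing over places gives $\eta\le\operatorname{ht}(y^*)\le\operatorname{ht}(Q)+\eta/3+2g$. Hence $\eta=O(m+h(f))$. After scaling to $y_0=1$, each $h(y_i)$ is at most $\eta$. ∎

*2) Counting zeros:* Given $A\in L(3H')$, consider the following five equations in the unknown $\xi=(x_1,x_2,x_3,f,f',y,y')\in K^{11}$, where $y,y'\in K^3$:

$$\begin{gathered}
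x_1x_2x_3=1,\qquad ff'=1,\\
T(y)=\nu+\pi^2f^4,\qquad T(y')=\nu+\pi^2f'^4,\\
\gamma f x_1x_2=(A^2+\pi)\,\sigma_1(x_1)\,\sigma_2(x_2).
\end{gathered}\tag{1}$$

**Lemma 2.** *The system (1) is solvable if and only if $A$ vanishes at exactly $w$ places of $H$. In that case it has a solution in $L(D)^{11}$ for some effective divisor $D$ of degree at most $C_1m$, where $C_1\ge5$ is an absolute integer constant.*

*Proof.* Let $Z\subset H$ be the set of places where $A$ vanishes. On $H$ we have $v_P(A^2+\pi)=\mathbf 1_Z(P)$.

In any solution, $x_1$ and $x_2$ are non-zero, and Lemma 1 applied to $f$ and $f'$ gives $v_P(f)=0$ on $H$. Since $v_P(\sigma x)=v_{\sigma^{-1}P}(x)$ and $H$ is an orbit, $x_i$ and $\sigma_i(x_i)$ have the same total valuation on $H$. Summing valuations over $H$ in the last equation gives $w=|Z|$.

Conversely, suppose that $|Z|=w$. The function $b=\mathbf 1_Z-\mathbf 1_{H_0}$ sums to zero, so $|\sum_{P\in Y}b(P)|\le\min(|Y|,m-|Y|)$ for every $Y\subset H$. The edges $\{P,\sigma_iP\}$ form a copy of the Cayley graph. By expansion and the integral max-flow min-cut theorem, there are $\varphi_1,\varphi_2:H\to\mathbb Z$, bounded in magnitude by $\lceil1/c_0\rceil$, with

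$$b(P)=\sum_{i=1}^2\big(\varphi_i(P)-\varphi_i(\sigma_i^{-1}P)\big).$$

Choose $x_i$ of height $O(m)$ with valuations $\varphi_i$ on $H$. The first two equations and the last then determine $x_3,f,f'$, all of height $O(m)$. The displayed identity gives $v_P(f)=0$ on $H$, so Lemma 1 supplies $y,y'$ of height $O(m)$. Take $D$ to be the sum of the eleven pole divisors. ∎

### C. The base matrix

*1) Local tests:* Put $\Lambda=L(4C_1H')$. For $\mathbf u=(u_0,\dots,u_{11})\in\Lambda^{12}$, formally substitute $\xi=(u_1,\dots,u_{11})/u_0$ into (1), and multiply each equation by $u_0^4\sigma_1(u_0)\sigma_2(u_0)$. This gives equations

$$E_j(A,\mathbf u)=0,\qquad j=1,\dots,5,$$

which are equivalent to (1) when $u_0\ne0$. Each $E_j$ is even in $A$, and is a homogeneous polynomial of degree six in the $u_i$ and their images under $\sigma_1,\sigma_2$. Consequently $h(E_j)\le C_2m$ for an absolute integer $C_2$. Its poles lie in $H'$ or among the poles of $\beta$.

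**We now fix $\ell$** so that $\lfloor\ell/12\rfloor\ge2C_2+4$. Thus $q$ is an absolute constant. There is a set $\mathcal P$ of $2C_2m$ rational places avoiding $H'$ and the poles of $\beta$. A non-zero $E_j$ vanishes on at most half of $\mathcal P$.

*2) Null pairs:* Given the prime $r$, put $k=2r-1$. Choose a multiple $e$ of $k$ with $C_1m<e\le2C_1m$, and a place $P^*$ of degree $e$, which exists by fact 3. Evaluation at $P^*$, in a fixed basis of the residue field, is a linear map

$$\psi:\Lambda\to(\mathbb F_q^{e/k})^k.$$

We regard $\psi(u)$ as a word of length $k$ over an alphabet of size $R=q^{e/k}$, and let $\zeta(u)$ be its number of zero letters.

If $D$ is effective with $\deg D\le C_1m$, then

$$\psi\text{ is surjective on }L(4C_1H'-D).\tag{2}$$

Indeed, $P^*$ lies in neither $D$ nor $H'$, and $\deg(4C_1H'-D-P^*)>2g-2$.

Let $\mathcal S\subset\{0,1\}^H$ be the set of words of weight $m/2$, and put $\mathcal V=\mathcal S\times\Lambda^{12}$. Call $a=(s,\mathbf u)$ and $a'=(s',\mathbf u')$ a *null pair* if

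$$E_j(A_s-A_{s'},\mathbf u-\mathbf u')=0\ \text{ for all }j,\qquad\text{and}\qquad\zeta(u_0-u_0')=r-1.$$

This relation is symmetric. Its last condition implies $u_0\ne u_0'$, so by Lemma 2 the words $s,s'$ of a null pair agree in exactly $w$ positions.

**Lemma 3.** *For $m\ge m_0(r)$, a set $\mathcal I\subset\mathcal V$ containing no null pair has $|\mathcal I|\le2^{-m/20}|\mathcal V|$.*

*Proof.* Write $\mathcal I_s=\{\mathbf u:(s,\mathbf u)\in\mathcal I\}$. Suppose that $s,s'$ agree in exactly $w$ positions, and take $\xi,D$ from Lemma 2 for $A=A_s-A_{s'}$.

For every $u\in L(4C_1H'-D)$, the vector $(u,u\xi)$ lies in $\Lambda^{12}$ and satisfies all five equations $E_j=0$. By (2), these vectors contain a subspace $U$ that $\mathbf u\mapsto\psi(u_0)$ maps bijectively onto the $R^k$ words. The same map is then a bijection on each coset of $U$.

Within a coset, no two elements of $\mathcal I_s\cap\mathcal I_{s'}$ have words agreeing in exactly $r-1$ letters, since they would yield a null pair. The only integer in $[0,k-1]$ congruent to $k$ modulo $r$ is $r-1$. View words as $k$-subsets of a set of size $kR$. The Frankl–Wilson bound shows that $\mathcal I_s\cap\mathcal I_{s'}$ has density at most

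$$r(kR)^{r-1}R^{-k}\le k^rq^{-e/2}\le k^r2^{-5m}$$

in each coset, and hence in $\Lambda^{12}$. There are at most $4^m$ such pairs $s,s'$, so the union of these intersections has density at most $k^r2^{-3m}$.

For $\mathbf u$ outside this union, no two members of $\{s:\mathbf u\in\mathcal I_s\}$ agree in exactly $w$ positions. Viewed as $(m/2)$-subsets, they never satisfy $|s\setminus s'|=r_0$. Since $2r_0>m/2$, the Frankl–Wilson bound applies modulo $r_0$. The family therefore has at most $\sum_{i\le m/3}\binom mi\le2^{0.92m}$ members. Using $|\mathcal S|\ge2^m/(m+1)$, we obtain

$$\frac{|\mathcal I|}{|\mathcal V|}\le k^r2^{-3m}+(m+1)2^{-0.08m}\le2^{-m/20}.\qquad∎$$

*3) Positive semidefinite realization:* We next build a matrix whose zeros are exactly the null pairs.

**Lemma 4.** *There are absolute constants $c\in(0,1)$ and $C_3$ such that, for $m\ge m_0(r)$, we have $|\mathcal V|\le\exp(C_3m)$ and there is a positive semidefinite matrix $\Phi$ indexed by $\mathcal V$ with the following properties:*

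*(a) it vanishes on null pairs, and all other entries lie in $[c/r^2,1]$;*

*(b) at most a fraction $k/R$ of each row is zero;*

*(c) its rank is at most $\exp(C_3m/r)$.*

*Proof.* The size bound follows from $\dim\Lambda\le4C_1m+1$. Define the symmetric matrix

$$W(a,a')=\frac{\#\{P\in\mathcal P:\ E_j(A_s-A_{s'},\mathbf u-\mathbf u')(P)\ne0\text{ for some }j\}}{|\mathcal P|}+\big(\zeta(u_0-u_0')-r+1\big)^2.$$

It vanishes on null pairs and is at least $1/2$ elsewhere.

We first factor $W$ using short vectors. The test at $P$ depends on $a$ only through 37 elements of $\mathbb F_q$: the value $A_s(P)$ and the values of $\mathbf u$ at $P,\sigma_1^{-1}P,\sigma_2^{-1}P$. The same holds for $a'$. Its outcome is thus an inner product of two $0/1$ vectors of length $q^{37}$, one determined by $a$ and the other by $a'$. Concatenate these vectors over $\mathcal P$ and scale them by $|\mathcal P|^{-1/2}$.

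For the second term, let $\chi_a\in\{0,1\}^{kR}$ be the incidence vector of the word $\psi(u_0)$. Then

$$\zeta(u_0-u_0')-r+1=\big\langle(\chi_a,\sqrt{r-1}),\,(\chi_{a'},-\sqrt{r-1})\big\rangle,$$

and we take tensor squares. Altogether $W(a,a')=\langle\mathbf f_a,\mathbf g_{a'}\rangle$, where all vectors have squared norm at most $M$ and dimension $\Delta$, with

$$M=q^{37}+9r^2,\qquad\Delta=q^{37}|\mathcal P|+(kR+1)^2.$$

Now put

$$B(a,a')=M+\tfrac12\langle\mathbf f_a,\mathbf f_{a'}\rangle+\tfrac12\langle\mathbf g_a,\mathbf g_{a'}\rangle.$$

This matrix is positive semidefinite with entries in $[0,2M]$. By symmetry of $W$, the entries of $B+W$ equal $M+\frac12\langle\mathbf f_a+\mathbf g_a,\mathbf f_{a'}+\mathbf g_{a'}\rangle$. Hence $B+W\succeq0$.

Finally, define the Frankl–Wilson matrix

$$F(a,a')=\frac{\#\{P\in H:s_P=s'_P\}-w}{m}=\Big(\frac12-\frac wm\Big)+\frac1{2m}\sum_{P\in H}(-1)^{s_P+s'_P}.$$

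It vanishes on null pairs, has entries in $[-1,1]$, and has rank at most $m+1$. Let $J$ be the all-ones matrix and $\circ$ the entrywise product. Since $w\le0.4m$, we have $F\succeq J/10$, and the Schur product theorem gives $F\circ F\succeq J/100$. Therefore

$$\Phi_0:=F\circ F\circ B+\frac W{100}=\Big(F\circ F-\frac J{100}\Big)\circ B+\frac{B+W}{100}\succeq0.$$

The first expression shows that $\Phi_0$ vanishes on null pairs and lies in $[1/200,3M]$ elsewhere. Thus $\Phi=\Phi_0/(3M)$ satisfies (a).

A null pair requires at least one of $k$ letters to agree, and $\psi$ is surjective, which proves (b). The rank of $\Phi$ is at most $(m+1)^2(2\Delta+1)+\Delta$. Since $R\le q^{2C_1m/r}$, this proves (c). ∎

### D. Analysis of the clique number

*Proof of Theorem 1.* Choose the least prime $N>\ell$ for which $2^{-mt/20}\le1/(4(d+1))$. As $d\to\infty$ we have $m\to\infty$, and Bertrand's postulate gives $mt=O(\log d)$.

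Draw $a^{(0)},\dots,a^{(d)}$ independently and uniformly from $\mathcal V^t$, and set

$$\Psi_{ij}=\prod_{l=1}^t\Phi\big(a^{(i)}_l,a^{(j)}_l\big).$$

This matrix is obtained from $\Phi^{\otimes t}$ by selecting rows and the corresponding columns, possibly with repetition. It is therefore positive semidefinite, satisfies (a), and has rank at most $\exp(C_3mt/r)\le d^{C/r}$.

The points of any clique lie in a box $\mathcal I_1\times\dots\times\mathcal I_t$ whose factors contain no null pair. Put $\tau=t|\mathcal V|$. There are at most $2^\tau$ such boxes, and by Lemma 3 each has measure at most $1/(4(d+1))$. The probability that some such box receives at least $\tau$ points is at most

$$2^\tau\binom{d+1}{\tau}\big(4(d+1)\big)^{-\tau}\le2^{-\tau}\le\tfrac12.$$

Outside this event, the clique number is less than $\tau\le t\exp(C_3m)\le d^{C/t}$.

Given $a^{(i)}$, the other vertices are non-adjacent to $i$ independently, each with probability at most $tk/R=o(1)$. By Hoeffding's inequality and a union bound, all degrees are at least $0.99d$ with probability tending to one. Some outcome therefore satisfies all of (a)–(c). ∎

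*Proof of Corollary 1.* For the upper bound, take $r=2$ and the largest integer $t\ge0$ with $\frac12(c/4)^t\ge\lambda$. If $t\ge1$, then $t=\Omega(\log(1/\lambda))$, and we apply Theorem 1 with $2d$ in place of $d$. If $t=0$, then $\lambda$ is bounded below by an absolute constant, and a clique on $d+1$ vertices suffices once $C'$ is large.

For the lower bound, normalize $\Theta$ to be the Gram matrix of unit vectors. Consider a vertex of degree at least $d$, and let $j$ be the independence number of its neighborhood. Bessel's inequality gives $j\lambda^2\le1$, the familiar restriction on stars (see, e.g., [22]). If the graph has clique number $\omega$, this neighborhood has no clique of size $\omega$. The Erdős–Szekeres bound gives $d<\binom{\omega+j-1}{j}\le\omega^j$, so $\omega\ge d^{\lambda^2}$. ∎

### E. Analysis of graphical model selection

*Proof of Theorem 2.* We apply Fano's method as in [1], with a new restricted ensemble. Choose $t\ge C/\epsilon$ and a prime $r\ge2C/\epsilon$. Let $\Psi$ be given by Theorem 1, and set $\lambda=\frac12(c/r^2)^t$.

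For each $(d+1)$-subset $S$ of the $p$ vertices, let $\Theta_S$ be the identity plus a copy of $\Psi$ placed on $S$ in increasing order. These models belong to $\mathcal G_{p,d}(\lambda;d^\epsilon)$. Their graphs are distinct, since $S$ is the set of non-isolated vertices.

The matrix $\Psi$ has at most $d^{\epsilon/2}$ non-zero eigenvalues $\mu_i$, each at most $d+1$. Hence

$$D\big(N(0,\Theta_S^{-1})\,\|\,N(0,I)\big)=\frac12\sum_i\Big(\log(1+\mu_i)-\frac{\mu_i}{1+\mu_i}\Big)\le\frac12d^{\epsilon/2}\log(d+2).$$

For uniformly random $S$, the mutual information between $S$ and the samples is at most $n$ times this bound. Since $p\ge2d+1$, we have $\log\binom p{d+1}\ge d\log(p/d)$. By Fano's inequality, error probability at most $1/2$ requires

$$n\ge\frac{d\log(p/d)-2}{d^{\epsilon/2}\log(d+2)}.$$

For large $d$, the right side is at least $d^{1-\epsilon}\log(p/d)$. ∎

## V. Discussion

We have shown that constant edge strength and large degree force only polynomially large cliques, with an exponent that vanishes as $\lambda\to0$. The nearly linear dependence of the sample size on the degree persists when cliques larger than $d^\epsilon$ are excluded. Fano's method needs only a model that involves many vertices and has small divergence from independence, and low rank supplies this.

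Two quantitative questions remain open. The exponent of $\omega^*(d,\lambda)$ lies between $\lambda^2$ and $C'/\log(1/\lambda)$, and we do not know its order as $\lambda\to0$. Also, our constants are very poor, so the results concern small fixed $\lambda$. It would be interesting to find the largest $\lambda$ at which the clique number can be polynomially smaller than the degree.
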